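# Sharp Limits of Design Separation for the Polynomial Maximization Method: the Higher-Order Reserve at Every Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a regression with symmetric errors whose variance is constant and whose shape depends on the regressor. Zabolotnii (2026) proved that the optimal design for the degree-two Polynomial Maximization Method (PMM) is then the ordinary least squares (OLS) design. He also computed one example in which the degree-three design is better by a factor $1.047$. We determine the supremum of this factor at every degree $S$. It is the same for all linear models and all standard criteria. For odd $S=2n+1$ it equals $(S+1)(S+2)/6$ for log-concave errors, $(5/2)_n/n!$ for normal scale mixtures, and the square of the latter for unimodal errors. At degree three these values are $10/3$, $5/2$ and $25/4$. Without a shape restriction the supremum is infinite for $S\ge3$. The proofs rest on sharp bounds for the polynomial Fisher information. For polynomial regression of any order we give a necessary and sufficient condition for the $A$- or $D$-optimal design to move. We also find the least degree at which a prescribed saturated design can become optimal.

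## 1 Introduction

Under least squares with a constant error variance, the optimal design does not depend on the error law. An estimator that uses higher moments may be more precise at some doses than at others, and its optimal design may then follow the shape of the errors. Zabolotnii [15] developed this theory for Kunchenko's Polynomial Maximization Method [10]. At degree $S$ the variance of the local mean estimate is multiplied by a factor $g_S(x)\in(0,1]$, called the reduction field, and the information matrix is weighted by $1/g_S(x)$.

The main results of [15] are two dichotomies. By the degeneracy dichotomy (Theorem 2 there), a constant field leaves the OLS design optimal. In the quadratic model, a field that varies on a support of at most five points makes the two information matrices non-proportional. By the order dichotomy (Theorem 3 there), symmetric errors cannot move the design at degree two but may do so at degree three.

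These theorems do not decide whether a given field moves the design, or how much the move is worth. Actual separation is shown by one numerical example, with gains of $4.7\%$ for the $A$-criterion and $0.1\%$ for the $D$-criterion. The size of the effect for other models, fields and criteria is left undetermined. We replace the order dichotomy by an exact formula at every degree, summarised in Table 1.

**Table 1.** Supremum of the efficiency of the PMM$_S$-optimal design relative to the OLS-optimal design, both fitted by PMM$_S$ (Theorem 2). The first column of values is the second-order blindness of [15].

| Symmetric errors | $S=1,2$ | $S=3,4$ | $S=5,6$ | $S\to\infty$ |
|---|---|---|---|---|
| normal scale mixtures | $1$ | $5/2$ | $35/8$ | $\sim\{2S^3/(9\pi)\}^{1/2}$ |
| log-concave | $1$ | $10/3$ | $7$ | $\sim S^2/6$ |
| unimodal | $1$ | $25/4$ | $1225/64$ | $\sim 2S^3/(9\pi)$ |
| unrestricted | $1$ | $\infty$ | $\infty$ | $\infty$ |

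**Contributions**

- We find the exact range of $g_S$ at every degree over each class of Table 1, and over a continuum of classes between the unimodal laws and the normal scale mixtures (Theorem 1). Among symmetric log-concave laws, the uniform law has the smallest $g_S$ for every $S$.
- We obtain the exact worst-case efficiency of every design over each class, and hence the largest gain from design separation (Theorem 2).
- We characterise the saturated designs that can be $A$- or $D$-optimal at degree $S$ (Theorem 3). For polynomial regression we give an exact condition for separation and a lower bound on the gain (Corollary 1).
- We prove that the Beta field of [15] separates at every degree $S\ge3$ (Section 5).

**Positioning** The model, the estimator and its limiting covariance are taken from [15]. As there, the field is treated as known when the design is chosen. The main new work is Theorem 1. The passage from it to designs uses classical tools.

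## 2 Background

### 2.1 The model and the reduction coefficient

Let $y_i=\mathbf f(x_i)^\top\boldsymbol\theta+\varepsilon_i$. The design region $\mathcal X$ is a compact metric space without isolated points, such as an interval or a box. The regressor $\mathbf f:\mathcal X\to\mathbb R^p$ is continuous and its values span $\mathbb R^p$. The errors are independent and symmetric about zero, with a common variance $\sigma^2$. At degree $S$, every error law is assumed to have finite moments of order $2S$ and more than $S$ support points.

Put $n=\lfloor(S-1)/2\rfloor$, so that $2n+1$ is the largest odd integer not exceeding $S$. For an error $\varepsilon$ define

$$
J_S(\varepsilon)=\frac1{g_S}=\max_{\psi}\ \frac{\mathbb E\varepsilon^2\,\{\mathbb E\psi'(\varepsilon)\}^2}{\mathbb E\psi(\varepsilon)^2},\tag{1}
$$

where $\psi$ ranges over the non-zero odd polynomials of degree at most $S$. This is the odd-power coefficient of [15, Lemma 3].

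The quantity $J_S$ is scale invariant, non-decreasing in $S$ and continuous in the moments. Taking $\psi(t)=t$ shows that $J_S\ge1$, with equality for $S\le2$. For a normal law $J_S=1$, by the identity $\mathbb E\varepsilon^2\,\mathbb E\psi'(\varepsilon)=\mathbb E[\varepsilon\psi(\varepsilon)]$ and the Cauchy–Schwarz inequality.

Evaluating $g_S$ at the error law of each dose gives the field $g(x)$. As in [15], it is assumed continuous. For a design $\xi$, that is, a probability measure on $\mathcal X$, put

$$
\mathbf M_g(\xi)=\int g(x)^{-1}\mathbf f(x)\mathbf f(x)^\top d\xi(x),\qquad \mathbf M(\xi)=\mathbf M_1(\xi).
$$

On a finitely supported non-singular design with $N$ observations, the stratify-and-pool PMM$_S$ estimator satisfies $\sqrt N(\hat{\boldsymbol\theta}-\boldsymbol\theta)\to\mathcal N(0,\sigma^2\mathbf M_g(\xi)^{-1})$ in distribution [15, Proposition 1 and Lemma 3].

### 2.2 Design criteria and the equivalence theorem

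A *criterion* is a function $\Phi$ from the non-negative definite matrices to $[0,\infty)$ that is non-decreasing in the Loewner order, positively homogeneous of degree one, and positive at positive definite matrices. Examples are $(\det\mathbf M)^{1/p}$ for $D$-optimality, $1/\operatorname{tr}\mathbf M^{-1}$ for $A$-optimality, and the $c$-, $E$- and Kiefer criteria in their homogeneous form [12]. The efficiency of a design is

$$
\operatorname{eff}_g(\xi)=\Phi(\mathbf M_g(\xi))\big/\sup_\eta\Phi(\mathbf M_g(\eta)).
$$

If $\xi_0$ is OLS-optimal, meaning $\operatorname{eff}_1(\xi_0)=1$, the *design gain* is $G(g)=1/\operatorname{eff}_g(\xi_0)$. This is the ratio reported as $1.047$ in [15].

We use the equivalence theorem [12] for the regressor $g^{-1/2}\mathbf f$. A non-singular design is $A$-optimal, respectively $D$-optimal, if and only if for all $x$

$$
\|\mathbf M_g^{-1}\mathbf f(x)\|^2\le g(x)\operatorname{tr}\mathbf M_g^{-1},\qquad\text{respectively}\qquad \mathbf f(x)^\top\mathbf M_g^{-1}\mathbf f(x)\le p\,g(x).\tag{2}
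$$

Equality then holds on the support.

### 2.3 Shape classes

Write $\mathcal S$ for the class of all symmetric laws and $\mathcal L$ for those with a log-concave density.

For $1\le a<\infty$ let $B_a$ have density proportional to $(1-t^2)^{a-1}$ on $(-1,1)$. This is a centred and rescaled Beta$(a,a)$ variable. Let $B_\infty$ be standard normal. Write $\mathcal B_a$ for the class of laws of $ZB_a$, with $Z\ge0$ independent of $B_a$. Then $\mathcal B_\infty$ consists of the normal scale mixtures. By Khinchine's theorem, $\mathcal B_1$ consists of the symmetric unimodal laws, with an atom at zero allowed [2].

Every class contains the normal law. For $\mathcal B_a$ with $a<\infty$, take $Z^2\sim\chi^2_{2a+1}$. We write $\mathcal G_S(\mathcal C)$ for the set of continuous fields that arise at degree $S$ when the error law at each dose lies in $\mathcal C$.

### 2.4 Earlier work on polynomial information

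The ratio $J_S/\mathbb E\varepsilon^2$ is the polynomial version of the Fisher information for location. It goes back to Kagan's polynomial Pitman estimators (see [6]). Fintushal [3] and Jarrett [5] used such moment expressions to approximate the Fisher information from below. The Fisher information gives no useful upper bound here, because at unit variance it is unbounded on each of our classes.

Markov–Bernstein inequalities, including Kosov's recent ones for bounded unimodal densities [9], control a norm of $\psi'$ instead of its mean. Already for the uniform law the best constant in $\mathbb E\psi'^2\le C\,\mathbb E\psi^2$ has order $S^4$, larger than each finite rate in Table 1. We know of no earlier sharp upper bound for $J_S$ over these classes at general degree.

The first step of Appendix A uses the extreme-point method of Fradelizi and Guédon [4], with the perturbations used by Madiman, Nayar and Tkocz [11] for symmetric log-concave laws.

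## 3 The range of the reduction coefficient

Write $(c)_k=c(c+1)\cdots(c+k-1)$.

**Definition 1 (Reserve constants).** Put

$$
\rho_S(\mathcal L)=\frac{(n+1)(2n+3)}3,\qquad
\rho_S(\mathcal B_a)=\frac{(5/2)_n\,(a+3/2)_n}{n!\,(a)_n},\qquad
\rho_S(\mathcal B_\infty)=\frac{(5/2)_n}{n!}.
$$

Put $\rho_S(\mathcal S)=1$ for $S\le2$ and $\rho_S(\mathcal S)=\infty$ for $S\ge3$. Let $I_S(\mathcal C)=[1,\rho_S(\mathcal C)]$ if $S\le2$ or $\mathcal C=\mathcal L$, and let $I_S(\mathcal C)=[1,\rho_S(\mathcal C))$ otherwise.

**Theorem 1 (Exact range).** *Let $S\ge1$, and let $\mathcal C$ be $\mathcal S$, $\mathcal L$ or $\mathcal B_a$ with $1\le a\le\infty$. The set of values of $J_S$ on $\mathcal C$ is $I_S(\mathcal C)$. Each value is reached from the normal law along a path in $\mathcal C$ with constant variance and continuously varying moments. In particular, $\mathcal G_S(\mathcal C)$ consists of all continuous $g$ for which $1/g$ takes values in $I_S(\mathcal C)$.*

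We first collect some facts about orthogonal polynomials. For $a<\infty$ put

$$
\varphi_k(t)=t\,{}_2F_1\!\left(-k,k+a+\tfrac12;\tfrac32;t^2\right),\qquad
c_k=\Big(1+\frac{4k}{2a+1}\Big)\frac{(3/2)_k\,(a+1/2)_k}{k!\,(a)_k}.
$$

For $a=\infty$ put $\varphi_k=\mathrm{He}_{2k+1}/\mathrm{He}_{2k+1}'(0)$ and $c_k=(3/2)_k/k!$, where $\mathrm{He}_j$ are the Hermite polynomials. Write $B=B_a$ and $R_k(u)=\mathbb E\varphi_k'(uB)$.

**Lemma 1 (Orthogonal basis).** *The $\varphi_k$ are orthogonal under the law of $B$, with $\mathbb E\varphi_k(B)^2=\mathbb EB^2/c_k$, and $\sum_{k=0}^nc_k=\rho_S(\mathcal B_a)$. Moreover $R_k(0)=1$, $|R_k|\le1$ on $[0,1]$, and $|R_1(1)|<1$. For $a<\infty$, $R_k(1)=(-1)^kk!/(a+\tfrac12)_k$.*

*Proof.* Let $a<\infty$. The substitution $y=t^2$ turns $t^2(1-t^2)^{a-1}dt$ into a multiple of $y^{1/2}(1-y)^{a-1}dy$. The function $\varphi_k(t)/t$ is the Jacobi polynomial $P_k^{(1/2,a-1)}(1-2y)$ divided by its value at $y=0$. The orthogonality and the norm are therefore the standard Jacobi formulas [14, (4.3.3) and (4.21.2)].

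The formula for the sum follows by induction on $n$, from

$$
(n+\tfrac32)(n+a+\tfrac12)-n(n+a-1)=\tfrac32(2n+a+\tfrac12).
$$

Next use $2j+1=(3/2)_j/(1/2)_j$ and $\mathbb EB^{2j}=(1/2)_j/(a+1/2)_j$. Differentiating $\varphi_k$ and averaging term by term gives

$$
R_k(u)={}_2F_1\!\left(-k,k+a+\tfrac12;a+\tfrac12;u^2\right)=\frac{P_k^{(a-1/2,\,0)}(1-2u^2)}{P_k^{(a-1/2,\,0)}(1)}.
$$

For $\alpha\ge\beta\ge0$, the maximum of $|P_k^{(\alpha,\beta)}|$ on $[-1,1]$ is attained at $1$ [14, Theorem 7.32.1]. Hence $|R_k|\le1$. The value $R_k(1)$ is given by the Chu–Vandermonde identity.

For $a=\infty$, use $\mathbb E\,\mathrm{He}_j(B)^2=j!$ and $|\mathrm{He}_{2k+1}'(0)|=(2k+1)!!$. The sum again follows by induction. The generating function $\mathbb E\exp(suB-s^2/2)=\exp\{-(1-u^2)s^2/2\}$ gives $R_k(u)=(1-u^2)^k$. ∎

**Proposition 1 (Scale mixtures).** *Let $S\ge3$. Every law in $\mathcal B_a$ has $J_S<\rho_S(\mathcal B_a)$, and the supremum of $J_S$ over $\mathcal B_a$ is $\rho_S(\mathcal B_a)$.*

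*Proof.* Write $\rho=\rho_S(\mathcal B_a)$ and $\varepsilon=ZB$, and let $\psi$ attain the maximum in (1). For $z\ge0$ put

$$
q(z)=\mathbb E\psi'(zB),\qquad Q(z)=\max_{0\le y\le z}q(y)^2,\qquad U(z)=\mathbb E\psi(zB)^2 .
$$

Fix $z>0$ and expand $\psi(zt)=z\sum_{k=0}^n\beta_k\varphi_k(t)$. Then $q(uz)=\sum_k\beta_kR_k(u)$ and $U(z)=z^2\,\mathbb EB^2\sum_k\beta_k^2/c_k$. The Cauchy–Schwarz inequality gives

$$
z^2\,\mathbb EB^2\,q(uz)^2\le U(z)\sum_{k=0}^nc_kR_k(u)^2,\qquad 0\le u\le1 .
$$

By Lemma 1, and since $n\ge1$,

$$
z^2\,\mathbb EB^2\,Q(z)\le\rho\,U(z),\qquad z^2\,\mathbb EB^2\,q(z)^2<\rho\,U(z).\tag{3}
$$

Both $z^2$ and $Q(z)$ are non-decreasing. Chebyshev's association inequality therefore gives $\mathbb EZ^2\,\mathbb EQ(Z)\le\mathbb E[Z^2Q(Z)]$, and so

$$
\begin{aligned}
\mathbb E\varepsilon^2\{\mathbb E\psi'(\varepsilon)\}^2
&\le\mathbb EB^2\,\mathbb EZ^2\,\mathbb E[q(Z)^2]
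\le\mathbb EB^2\,\mathbb EZ^2\,\mathbb EQ(Z)\\
&\le\mathbb EB^2\,\mathbb E[Z^2Q(Z)]
\le\rho\,\mathbb E\psi(\varepsilon)^2 .
\end{aligned}
$$

Equality in both the second and the last step would contradict the strict inequality in (3) on the event $\{Z>0\}$, which has positive probability. Thus $J_S<\rho$.

For sharpness, let $Z=1$ with probability $t>0$ and $Z=0$ otherwise. The $\varphi_k$ vanish at zero, so they remain orthogonal under the law of $ZB$. Then (1) becomes

$$
J_S=\sum_{k=0}^nc_k\{1-t+tR_k(1)\}^2,\tag{4}
$$

which tends to $\rho$ as $t\to0$. ∎

By continuity, the atom at zero can be replaced by a small multiple of $B$. Laws with a density therefore have the same supremum.

Setting $t=1$ in (4) evaluates the Beta family at every degree:

$$
J_S(B_a)=\sum_{k=0}^n\Big(1+\frac{4k}{2a+1}\Big)\frac{(2k+1)!}{(2a)_{2k}}.\tag{5}
$$

At degree three the unimodal bound can be refined for each kurtosis.

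**Lemma 2 (Degree three).** *A symmetric unimodal law with excess kurtosis $\gamma_4$ has $\gamma_4\ge-6/5$ and*

$$
J_3\le1+\frac{21}4\Big(\frac{\gamma_4}{\gamma_4+3}\Big)^2 .
$$

*Equality is attained for every $\gamma_4\ge-6/5$.*

*Proof.* Take unit variance and write $m_j=\mathbb E\varepsilon^j$. For any symmetric law, the orthogonal basis $t,\ t^3-m_4t$ gives

$$
J_3=1+\frac{(m_4-3)^2}{m_6-m_4^2}.\tag{6}
$$

If $\varepsilon=ZB_1$, then $\mathbb EZ^{2j}=(2j+1)m_{2j}$. The inequality $(\mathbb EZ^2)^2\le\mathbb EZ^4$ gives $m_4\ge9/5$. The inequality $(\mathbb EZ^4)^2\le\mathbb EZ^2\,\mathbb EZ^6$ gives $m_6\ge25m_4^2/21$, and the bound follows from (6). Equality holds when $Z$ equals a positive constant with probability $t$ and zero otherwise. In that case $m_4=9/(5t)$, which covers $[9/5,\infty)$. ∎

**Proposition 2 (Log-concave laws).** *Every law in $\mathcal L$ has $J_S\le(n+1)(2n+3)/3$. The uniform law attains the bound.*

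Equality for the uniform law is (5) with $a=1$. The inequality is proved in Appendix A.

*Proof of Theorem 1.* For $S\le2$ we have $J_S=1$, so let $S\ge3$. The upper bounds are Propositions 1 and 2. For the converse use the following paths, rescaled to constant variance.

- In $\mathcal L$, take $B_a$ with $a$ decreasing from $\infty$ to $1$.
- In $\mathcal B_a$, which is closed under mixing, take the mixtures of the normal law with a law from (4).
- In $\mathcal S$, mix the standard normal law with the uniform law on $\{-1,1\}$. As the normal weight tends to zero, $J_S\ge J_3\to\infty$ by (6).

On each path $J_S$ is continuous and starts at one. The intermediate value theorem completes the proof. ∎

## 4 How far can the design move?

**Theorem 2 (Sharp order theorem).** *Let $S\ge1$, let $\mathcal C$ be one of the classes of Theorem 1, and let $\Phi$ be any criterion. For every design $\xi$,*

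$$
\inf_{g\in\mathcal G_S(\mathcal C)}\operatorname{eff}_g(\xi)=\frac{\operatorname{eff}_1(\xi)}{\rho_S(\mathcal C)},\tag{7}
$$

*with the convention $1/\infty=0$. In particular, every OLS-optimal design is maximin efficient over $\mathcal G_S(\mathcal C)$, and*

$$
\sup_{g\in\mathcal G_S(\mathcal C)}G(g)=\rho_S(\mathcal C).
$$

*Proof.* Write $\rho=\rho_S(\mathcal C)$ and $\Phi^*=\sup_\eta\Phi(\mathbf M(\eta))\in(0,\infty)$. If $\rho<\infty$, Theorem 1 gives $\mathbf M(\eta)\preceq\mathbf M_g(\eta)\preceq\rho\,\mathbf M(\eta)$ for every design $\eta$. This proves "$\ge$" in (7). For $\rho=\infty$ that inequality is trivial.

For the converse fix $r\in I_S(\mathcal C)$ and $\delta\in(0,1)$. By Carathéodory's theorem there is a finitely supported $\eta$ with

$$
\Phi(\mathbf M(\eta))>(1-\delta)\Phi^*.
$$

Mixing in a small fraction of a finitely supported non-singular design makes $\mathbf M(\eta)$ positive definite and preserves this inequality. Small displacements of the support points then preserve it too, by monotonicity and homogeneity. Every non-empty open subset of $\mathcal X$ is uncountable, while $\xi$ has only countably many atoms. We may therefore assume that $\xi(\operatorname{supp}\eta)=0$.

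Take a path of laws as in Theorem 1, indexed by $[0,1]$, from the normal law to a law with $J_S=r$. For $h>0$ assign to the dose $x$ the law with index $\{1-\operatorname{dist}(x,\operatorname{supp}\eta)/h\}_+$. The resulting field $g_h$ lies in $\mathcal G_S(\mathcal C)$, and $\mathbf M_{g_h}(\eta)=r\,\mathbf M(\eta)$.

As $h\to0$, the function $1/g_h$ stays bounded and tends to one $\xi$-almost everywhere. So $\mathbf M_{g_h}(\xi)-\mathbf M(\xi)\to0$. This difference vanishes on the null space of $\mathbf M(\xi)$. Hence $\mathbf M_{g_h}(\xi)\preceq(1+\delta)\mathbf M(\xi)$ for small $h$, and

$$
\operatorname{eff}_{g_h}(\xi)\le\frac{1+\delta}{1-\delta}\cdot\frac{\operatorname{eff}_1(\xi)}r .
$$

Let $\delta\to0$ and $r\to\rho$. ∎

The same matrix bounds and Lemma 2 control the gain through the kurtosis alone. For unimodal errors and $S=3$,

$$
G(g)\le1+\frac{21}4\sup_x\Big(\frac{\gamma_4(x)}{\gamma_4(x)+3}\Big)^2.
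$$

For example, $0\le\gamma_4(x)\le1$ limits the gain to $85/64$.

We now determine which designs can become optimal. Call $\xi$ *saturated* if it has $p$ support points $x_k$, with weights $w_k>0$, and the matrix $\mathbf F$ with rows $\mathbf f(x_k)^\top$ is invertible. Let $\mathbf u_k$ be the columns of $\mathbf F^{-1}$. The functions $\ell_k(x)=\mathbf u_k^\top\mathbf f(x)$ satisfy $\ell_k(x_j)=\delta_{jk}$. Define

$$
d_\xi(x)=\Big\|\sum_kw_k\ell_k(x)\frac{\mathbf u_k}{\|\mathbf u_k\|}\Big\|^2,\qquad
\kappa_A(\xi)=\frac{\max_xd_\xi(x)}{\min_kd_\xi(x_k)},\qquad
\kappa_D(\xi)=\max_x\sum_k\ell_k(x)^2 .
$$

**Theorem 3 (Reachable designs).** *Let $\xi$ be saturated, and let $S$ and $\mathcal C$ be as in Theorem 1.*

*(a) The design $\xi$ is $A$-optimal for a field $g$ if and only if, for some $c>0$, $g\ge c\,d_\xi$ on $\mathcal X$ with equality on the support. It is $D$-optimal if and only if all $w_k=1/p$ and $g\ge\sum_kg(x_k)\ell_k^2$ on $\mathcal X$.*

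*(b) The design $\xi$ is $A$-optimal for some $g\in\mathcal G_S(\mathcal C)$ if and only if $\kappa_A(\xi)\in I_S(\mathcal C)$. It is $D$-optimal for some such $g$ if and only if all $w_k=1/p$ and $\kappa_D(\xi)\in I_S(\mathcal C)$.*

Part (a) is the equivalence theorem solved for the field. Its $D$-version is the classical Fejér-type condition (see [8]), and the $A$-optimal weights on an independent support are those of [13]. Part (b) needs Theorem 1.

*Proof.* (a) Write $g_k=g(x_k)$, so that $\mathbf M_g^{-1}=\sum_k(g_k/w_k)\mathbf u_k\mathbf u_k^\top$. Note that $d_\xi(x_k)=w_k^2/\|\mathbf u_k\|^2$.

If $\xi$ is $A$-optimal, equality in (2) at $x_k$ gives $g_k=c\,d_\xi(x_k)$ with $c=\operatorname{tr}\mathbf M_g^{-1}$. Conversely, whenever $g_k=c\,d_\xi(x_k)$ for all $k$, substitution gives $\operatorname{tr}\mathbf M_g^{-1}=c$ and $\|\mathbf M_g^{-1}\mathbf f\|^2=c^2d_\xi$. Condition (2) then reads $g\ge c\,d_\xi$.

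For the $D$-criterion, $\mathbf f^\top\mathbf M_g^{-1}\mathbf f=\sum_k(g_k/w_k)\ell_k^2$. Equality in (2) at $x_k$ means $w_k=1/p$, and the claim follows.

(b) If $\xi$ is optimal for $g$, part (a) shows that the corresponding constant $\kappa$ satisfies

$$
1\le\kappa\le\frac{\max g}{\min g}\le\frac1{\min g}.
$$

The last number lies in $I_S(\mathcal C)$, so $\kappa$ does too. Conversely, take

$$
g(x)=\frac{\max\{d_\xi(x),\ \min_kd_\xi(x_k)\}}{\max_yd_\xi(y)},\qquad\text{respectively}\qquad
g(x)=\frac{\max\{\sum_k\ell_k(x)^2,\ 1\}}{\kappa_D(\xi)}.
$$

These fields are continuous, satisfy (a), and have $1\le1/g\le\kappa$. By Theorem 1 they belong to $\mathcal G_S(\mathcal C)$. ∎

**Corollary 1 (Exact condition for separation).** *Let $\mathbf f(x)=(1,x,\dots,x^{p-1})^\top$ on $[0,1]$, with $p\ge2$. An OLS $A$- or $D$-optimal design $\xi_0$ is saturated, with support $0=x_1<\dots<x_p=1$.*

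*(a) The $A$-optimal design remains optimal for $g$ if and only if $g$ is constant on its support and $g(x)\ge g(0)\,d_{\xi_0}(x)/d_{\xi_0}(0)$ for all $x$. Moreover,*

$$
G(g)\ge\frac{\sum_kw_k\,g(x_k)}{\big\{\sum_kw_k\sqrt{g(x_k)}\big\}^2},\tag{8}
$$

*and the right side exceeds one whenever $g$ varies on the support.*

*(b) The $D$-optimal design remains optimal for $g$ if and only if $g\ge\sum_kg(x_k)\ell_k^2$. It is not optimal if $g$ has a non-zero derivative at an interior support point.*

*Proof.* For $g\equiv1$, the difference of the two sides of (2) is a polynomial of degree exactly $2p-2$ that does not change sign on $[0,1]$. It vanishes at the support points, of which there are at least $p$, and its interior zeros are multiple. The support therefore consists of both endpoints and $p-2$ interior points.

(a) Theorem 3(a) with $g\equiv1$ shows that $d_{\xi_0}$ is constant on the support. A second application gives the stated condition. It also follows that $\|\mathbf u_k\|^2=t_0w_k^2$, where $t_0=\operatorname{tr}\mathbf M(\xi_0)^{-1}$. Weights $v_k$ on the same support thus give $\operatorname{tr}\mathbf M_g^{-1}=t_0\sum_kw_k^2g(x_k)/v_k$. Comparing $v_k=w_k$ with $v_k\propto w_k\sqrt{g(x_k)}$ proves (8). The last claim is the strict Jensen inequality.

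(b) The condition is Theorem 3(a). The case $g\equiv1$ shows that $\sum_j\ell_j^2$ has a maximum at each $x_k$, so $\ell_k'(x_k)=0$ at interior nodes. The polynomial $\sum_jg(x_j)\ell_j^2$ then has value $g(x_k)$ and derivative zero at such a node. It cannot lie below $g$ if $g'(x_k)\neq0$. ∎

**Remark 1 (Monotone fields).** The fields in the proof of Theorem 2 are localised, but large gains also occur for monotone fields, such as that of [15]. In the setting of Corollary 1 let $\rho=\rho_S(\mathcal C)<\infty$, and take suprema over non-increasing $g\in\mathcal G_S(\mathcal C)$. There is a constant $C_p>0$, depending only on $p$, such that the $A$- and $D$-gains satisfy

$$
C_p\,\rho\le\sup G_A\le\rho,\qquad C_p\,\rho^{1-1/p}\le\sup G_D\le\rho^{1-1/p}.
$$

The upper bound for $A$ is Theorem 2. For $D$, the inequality $\mathbf M_g\preceq\mathbf M/g(1)$ gives

$$
G_D\le g(1)^{-1}\prod_kg(x_k)^{1/p}\le g(1)^{-1+1/p}\le\rho^{1-1/p}.
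$$

For the lower bounds fix $t\in(x_{p-1},1)$ and a non-singular design $\eta$ on $[t,1]$. For $r\in I_S(\mathcal C)$ let $g$ equal $1$ on $[0,x_{p-1}]$, equal $1/r$ on $[t,1]$, and be linear in between. Then

$$
\mathbf M_g(\eta)=r\,\mathbf M(\eta),\qquad \operatorname{tr}\mathbf M_g(\xi_0)^{-1}\ge t_0w_1,\qquad \det\mathbf M_g(\xi_0)=r\det\mathbf M(\xi_0),
$$

where $\xi_0$ is the OLS design for the criterion concerned. Let $r\to\rho$.

## 5 Worked examples

### 5.1 The Beta field

The example of [15] uses standardised Beta$(a,a)$ errors with $a(x)=8-7x$. For $S\ge3$, every term of (5) with $k\ge1$ has a strictly negative derivative in $a$. Hence $g_S'(x)<0$ on $[0,1]$.

By Corollary 1, at every degree $S\ge3$ the $A$-optimal design moves for all $p\ge2$, and the $D$-optimal design moves for all $p\ge3$. The case $S=p=3$ was obtained numerically in [15]. Remark 4 of [15] notes that a higher degree might equalise a varying field. For this family it never does.

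### 5.2 The least degree that reaches a given design

In the quadratic model on $[0,1]$, let $\xi$ put equal weights on $\frac14,\frac12,\frac34$. With $y=4x-2$,

$$
\sum_k\ell_k^2=1-\tfrac32y^2+\tfrac32y^4,\qquad\text{so}\qquad\kappa_D(\xi)=19 .
$$

By Theorem 3(b), the least degree at which $\xi$ can be $D$-optimal is

- $S=3$ for unrestricted symmetric errors;
- $S=5$ for unimodal errors, since $25/4<19<1225/64$;
- $S=11$ for log-concave errors, since $55/3<19<26$;
- $S=17$ for normal scale mixtures, since $\rho_{15}\approx17.8$ and $\rho_{17}\approx21.1$.

## 6 Discussion and limitations

**The whole reserve can depend on the design.** The constant $\rho_S$ also bounds the combined gain from changing both the estimator and the design. For the fields in the proof of Theorem 2, PMM$_S$ on the OLS design gains almost nothing over least squares. Nearly the full factor $\rho_S$ appears only after the design is moved.

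**Suprema and particular fields.** Table 1 gives extremal values. A slowly varying field can give much less, as the example of [15] shows. For a particular field in polynomial regression, the $A$-gain lies between the bound (8) and $\max g/\min g$.

**What is not covered.** All results concern the limiting covariance at a fixed degree, with symmetric errors and a known field. They do not address the finite-sample cost of estimating high moments, or the conditional second-order estimator under skewed errors. Theorem 2 holds for all designs and criteria, whereas Theorem 3 is restricted to saturated designs and the $A$- and $D$-criteria.

## 7 Conclusion

For symmetric errors, the step from degree two to degree three found in [15] is the first in an infinite sequence. For log-concave errors, unimodal errors and normal scale mixtures, the largest design gain is finite, explicit and strictly larger at each new odd degree. It grows like $S^2$, $S^3$ and $S^{3/2}$ respectively. The same constants decide which saturated designs can be optimal. We leave open the sharp constants for asymmetric errors with known cumulants.

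## Appendix A: Proof of Proposition 2

Put $K=(n+1)(2n+3)$. We must show that

$$
3\,\mathbb E\varepsilon^2\,\{\mathbb E\psi'(\varepsilon)\}^2\le K\,\mathbb E\psi(\varepsilon)^2\tag{A.1}
$$

for every symmetric log-concave $\varepsilon$ and every odd polynomial $\psi$ of degree at most $2n+1$.

The case $n=0$ is trivial. For $n=1$ use the classical inequality $\mathbb E\varepsilon^4\le6(\mathbb E\varepsilon^2)^2$ for symmetric log-concave laws [7]. Such laws are unimodal, so $-6/5\le\gamma_4\le3$ and $|\gamma_4/(\gamma_4+3)|\le2/3$. Lemma 2 gives $J_3\le10/3$, as required.

From now on $n\ge2$, so that $K\ge21$.

*Step 1 (reduction to a flat top with an exponential flank).* Suppose that (A.1) fails for some law and some $\psi$. After conditioning on a large interval, we may assume that the law is supported in $[-R,R]$. Put $c=\mathbb E\psi'(\varepsilon)$.

Let $\mathcal K$ be the set of symmetric log-concave probability measures $\mu$ on $[-R,R]$ with $\int\psi'\,d\mu=c$, where the point mass at zero counts as log-concave. Weak limits of log-concave measures are log-concave [1], so $\mathcal K$ is compact. The linear functional

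$$
\mu\mapsto\int\{3c^2t^2-K\psi(t)^2\}\,d\mu(t)
$$

has a positive maximum on $\mathcal K$. Among its maximisers, choose $\mu$ to maximise the continuous, strictly convex functional $\sum_{j\ge1}2^{-j}\{\int(t/R)^jd\mu\}^2$. Then $\mu$ violates (A.1), is not the point mass at zero, and is not the midpoint of two distinct members of $\mathcal K$.

The density of $\mu$ is proportional to $e^{-V(|t|)}$ on an interval $(-b,b)$, where $V$ is convex and non-decreasing with $V(0)=0$. Let $v$ be the right derivative of $V$. We claim that $v$ takes at most one positive value.

Suppose instead that $v$ takes values $0<v_1<v_2$. Define $h_i(t)=\int_0^{|t|}\min(v,v_i)$ for $i=1,2$. The functions $1,h_1,h_2$ are bounded and linearly independent. So some non-zero $h=\alpha_0+\alpha_1h_1+\alpha_2h_2$ satisfies

$$
\int h\,d\mu=\int h\psi'\,d\mu=0.
$$

For small $|\delta|$ we have $1+\delta h\in[\frac12,2]$, and on $[0,b)$

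$$
V-\log(1+\delta h)=\max_{1/2\le\zeta\le2}\{V-\zeta\delta h+1+\log\zeta-\zeta\}.
$$

The function in braces has right derivative $\Theta(v)$, where $\Theta(y)=y-\zeta\delta\sum_{i=1}^2\alpha_i\min(y,v_i)$. If $2|\delta|(|\alpha_1|+|\alpha_2|)\le1$, then $\Theta$ is non-decreasing with $\Theta(0)=0$. Each function in braces is then convex and non-decreasing, and so is their maximum. Thus $(1\pm\delta h)\mu\in\mathcal K$, which exhibits $\mu$ as a midpoint. This contradiction proves the claim.

It follows that $V(z)=\lambda(z-s)_+$ for some $\lambda\ge0$ and $s\ge0$. By scale invariance, it suffices to prove (A.1) for uniform laws and for densities proportional to $\pi(|t|)$ on $(-b,b)$, where

$$
\pi(z)=e^{-(z-s)_+},\qquad b=s+\tau,\quad s\ge0,\quad 0<\tau<\infty .
$$

*Step 2 (the Legendre kernel).* Let $P_j$ be the Legendre polynomials and put

$$
k(u)=\sum_{j\ \mathrm{odd},\ j\le2n+1}(2j+1)P_j(u)=P_{2n+2}'(u).
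$$

The second equality follows from $(2j+1)P_j=P_{j+1}'-P_{j-1}'$. For odd $i,j$ we have $\int_0^1P_iP_j=\delta_{ij}/(2j+1)$. Also $|P_j|\le P_j(1)=1$ on $[0,1]$ for every $j$. Hence, for $z>0$ and $0\le y\le1$,

$$
\psi(z)=\int_0^1\psi(zu)k(u)\,du,\qquad\int_0^1k^2=K,\qquad\int_y^1k\le2.\tag{A.2}
$$

With $H(z)=\int_0^z\psi^2$, the Cauchy–Schwarz inequality gives

$$
zH'(z)=z\psi(z)^2\le K\,H(z).\tag{A.3}
$$

This is exactly (A.1) for the uniform law on $(-z,z)$.

*Step 3 (reformulation).* Let $W=s+\min(E,\tau)$, with $E$ standard exponential. Put $m=e^{-\tau}$ and $\mu_j=\mathbb EW^j$. The survival function of $W$ on $[0,b)$ is $\pi$, and its law is

$$
\nu=\pi(z)\mathbf 1_{(s,b)}(z)\,dz+m\,\delta_b .
$$

Write $\|\psi\|^2=\int_0^b\psi^2\pi$. The density of $|\varepsilon|$ is $\pi/\mu_1$, where $\mu_1=s+1-m$. Therefore

$$
3\,\mathbb E\varepsilon^2=\frac{\mu_3}{\mu_1},\qquad \mathbb E\psi'(\varepsilon)=\frac{\mathbb E\psi(W)}{\mu_1},\qquad \mathbb E\psi(\varepsilon)^2=\frac{\|\psi\|^2}{\mu_1},
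$$

and (A.1) becomes

$$
T\,\{\mathbb E\psi(W)\}^2\le K\|\psi\|^2,\qquad T=\mu_3/\mu_1^2 .\tag{A.4}
$$

*Step 4 (a long flat top: $s\ge\min(2\tau,14)$).* Put $\Lambda=K\mu_{K-1}/\mu_K$. We prove the two inequalities

$$
\mathbb E[\psi(W)^2]\le\Lambda\|\psi\|^2,\qquad T\le\mu_K/\mu_{K-1},\tag{A.5}
$$

which together imply (A.4).

For the first, consider the signed measure $\omega=\nu-\Lambda\pi(z)\,dz$ on $[0,b]$. By the choice of $\Lambda$, $\int z^{K-1}d\omega=0$. Let $z_0=b$ if $\Lambda\ge1$, and $z_0=s>0$ if $\Lambda<1$. In both cases $\omega\ge0$ on $[z_0,b]$, while on $[0,z_0)$ we have $\omega=-u(z)\,dz$ with $u$ non-negative and non-increasing.

By (A.3), $H(z)/z^K$ is non-increasing. Put

$$
\Gamma(z)=H(z)-H(z_0)(z/z_0)^K.
$$

Then $\Gamma(0)=0$ and $\Gamma\ge0$ on $[0,z_0]$. For $z\ge z_0$, (A.3) gives $\Gamma'(z)\le K\Gamma(z)/z\le0$. The level sets $\{u>y\}$ are intervals starting at zero. Writing $z_y$ for their lengths, we get $\int_0^{z_0}\Gamma'u=\int_0^\infty\Gamma(z_y)\,dy\ge0$. Consequently

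$$
\int\psi^2d\omega=\int\Gamma'\,d\omega=-\int_0^{z_0}\Gamma'u+\int_{[z_0,b]}\Gamma'\,d\omega\le0,
$$

which is the first inequality in (A.5).

For the second, put $L=\mu_7/\mu_6$. Clearly $L\le b$. Also

$$
\mu_7=s^7+7\int_s^bz^6\pi(z)\,dz\le(s+7)\mu_6 .
$$

So $L\le s+\min(\tau,7)\le3s/2$. The variable $Y=W/L$ therefore satisfies $Y\ge2/3$ and $\mathbb EY^7=\mathbb EY^6$. Now use the identity

$$
2y-y^3-1+y^7-y^6=(y-1)^2(y^5+y^4+y^3+y^2-1).
$$

The last factor is increasing for $y>0$ and equals $17/243$ at $y=2/3$. Taking expectations gives

$$
\mathbb EY^3\le2\,\mathbb EY-1\le(\mathbb EY)^2,
$$

that is, $T\le L$. Finally $L\le\mu_K/\mu_{K-1}$, because the moment sequence is log-convex and $K\ge7$.

*Step 5 (a short flat top: $s<\min(2\tau,14)$).* By the first identity in (A.2),

$$
\mathbb E\psi(W)=\int_0^b\psi(z)\Big\{\pi(z)\mathbf 1_{z>s}+\frac mb\,k(z/b)\Big\}dz .
$$

Apply the Cauchy–Schwarz inequality with weight $\pi$, and use $\pi\ge m$ and (A.2):

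$$
\frac{\{\mathbb E\psi(W)\}^2}{\|\psi\|^2}\le(1-m)+2m\int_{s/b}^1k+\frac mb\int_0^1k^2\le1+3m+\frac{mK}b .
$$

Since $K\ge21$, (A.4) follows once we show that

$$
T\Big\{\frac{1+3m}{21}+\frac mb\Big\}\le1 .\tag{A.6}
$$

Suppose first that $\tau\ge4$. Then $m<0.02$ and $b\ge4$, so the expression in braces is below $1.06/21+0.005<1/16$. With $y=s+1\in[1,15]$ we have $\mu_1\ge0.98y$ and $\mu_3\le\mathbb E(s+E)^3=y^3+3y+2$. Thus

$$
T\le\frac{y+3/y+2/y^2}{0.98^2}\le\frac{15.21}{0.9604}<16,
$$

where the convex numerator has been bounded by its larger endpoint value. This proves (A.6).

Suppose now that $\tau\le4$, and put $\beta=b/\tau\in[1,3]$. Since $\mu_3\le b^2\mu_1$, it is enough to show that

$$
\frac{b^2(1+3m)}{21}+mb\le\mu_1=b-\tau+1-m.
$$

After multiplication by $21e^\tau$ this reads $\Delta_\beta(\tau)\ge0$, where

$$
\Delta_\beta(\tau)=21\{(\beta-1)\tau(e^\tau-1)+e^\tau-1-\tau\}-\beta^2\tau^2(e^\tau+3).
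$$

This expression is concave in $\beta$, so only $\beta=1$ and $\beta=3$ need checking. Its power series is $\sum_{j\ge2}d_j\tau^j/j!$, with

$$
d_j=21\{(\beta-1)j+1\}-\beta^2j(j-1)-6\beta^2\mathbf 1_{j=2}.
$$

For $\beta=1$ the values $d_2,\dots,d_5$ are $13,15,9,1$. For $\beta=3$ they are $33,93,81,51$. In both cases $d_j<0$ for all $j\ge7$. Every term in the series of $\Delta_\beta(\tau)/\tau^6$ is therefore non-increasing in $\tau>0$, and it suffices to check $\tau=4$. Since $e^4>50$,

$$
\Delta_1(4)=5e^4-153>0,\qquad\Delta_3(4)=45e^4-705>0 .
$$

This proves (A.6).

Steps 2, 4 and 5 establish (A.1) for all the laws left by Step 1, so no counterexample exists. ∎

## References

1. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.* 12 (1974), 239–252.
2. S. Dharmadhikari and K. Joag-Dev. *Unimodality, Convexity, and Applications.* Academic Press, 1988.
3. S. M. Fintushal. Representation of Fisher information in terms of distribution moments. *Problems Inform. Transmission* 11 (1975), 253–255.
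4. M. Fradelizi and O. Guédon. The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. *Discrete Comput. Geom.* 31 (2004), 327–335.
5. R. G. Jarrett. Bounds and expansions for Fisher information when the moments are known. *Biometrika* 71 (1984), 101–113.
6. A. M. Kagan, T. Yu, A. Barron and M. Madiman. Contribution to the theory of Pitman estimators. arXiv:1302.3238, 2013.
7. S. Karlin, F. Proschan and R. E. Barlow. Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11 (1961), 1023–1033.
8. S. Karlin and W. J. Studden. Optimal experimental designs. *Ann. Math. Statist.* 37 (1966), 783–815.
9. E. Kosov. Dimension-free Markov–Bernstein inequalities for product measures. arXiv:2606.13575, 2026.
10. Y. P. Kunchenko. *Polynomial Parameter Estimations of Close to Gaussian Random Variables.* Shaker, 2002.
11. M. Madiman, P. Nayar and T. Tkocz. Sharp moment-entropy inequalities and capacity bounds for log-concave distributions. arXiv:1811.00345, 2018.
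12. F. Pukelsheim. *Optimal Design of Experiments.* SIAM, 2006.
13. F. Pukelsheim and B. Torsney. Optimal weights for experimental designs on linearly independent support points. *Ann. Statist.* 19 (1991), 1614–1625.
14. G. Szegő. *Orthogonal Polynomials*, 4th ed. American Mathematical Society, 1975.
15. S. Zabolotnii. Optimal experimental design for the Polynomial Maximization Method: a higher-order reserve beyond second-order design theory. arXiv:2610.33921, 2026.
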